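# A Sharp Accuracy Threshold for Computing Generalized Proximal Points of Paraconvex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of stochastic methods for $(\rho,p)$-paraconvex functions rests on the proximal subproblem with kernel $\|y-x\|^p/(rp)$. We determine how accurately this subproblem can be solved with a first-order oracle when the objective is Lipschitz, $1<p<2$ and $r\rho<1$. Put $m=2/(2-p)$. Up to any fixed additive tolerance, relative error $1-(1-(r\rho)^m)^{1/m}$ is attainable with a number of calls independent of the dimension. Every smaller relative error requires exponentially many calls once the tolerance is small enough, even for randomized algorithms. We find the exponent up to a factor depending only on $p$, and the base asymptotically exactly as the relative error tends to zero. We also find the exact additive threshold for every continuous, nondecreasing, superlinear kernel, when the Lipschitz constant may be large.

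## 1 Introduction

Much of nonsmooth nonconvex optimization is organized around the proximal subproblem

$$M^r_f(x)=\min_{y\in\mathbb R^n}\Big\{f(y)+\frac1{rp}\|y-x\|^p\Big\}.\tag{P}$$

If $p=2$, $f$ is $\rho$-weakly convex and $r\rho<1$, then (P) is strongly convex. It supplies the Lyapunov function of Davis and Drusvyatskiy [2]. It can also be solved, so one can evaluate their stationarity measure and approximate the nearly stationary point that it promises.

The recent paper [1] carries the Lyapunov argument over to the paraconvex functions of Rolewicz [3], using $p\in(1,2]$. Its subgradient guarantees bound $d(0,\partial M_f^r(x))$. The minimizers of (P) appear there only in proofs, and [1] identifies their computation as the main difficulty of high-order proximal methods. We ask how much of the computational side of the weakly convex theory survives for $p<2$.

We use a relative error criterion of the kind customary for inexact proximal methods [5]. Call $z$ a *$(\sigma,\varepsilon)$-solution* of (P) if

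$$f(z)+\frac{1}{rp}\|z-x\|^p\le M_f^r(x)+\frac{\sigma}{rp}\|z-x\|^p+\varepsilon .$$

For $1<p<2$ and $r\rho<1$, the answer is governed by the number $Q$ below:

$$m=\frac2{2-p},\qquad \kappa=r\rho,\qquad Q=\frac{\kappa^m}{1-(1-\sigma)^m}.$$

Note that $Q\le1$ exactly when $\sigma\ge\sigma_*:=1-(1-\kappa^m)^{1/m}$.

**Contributions and organization of the paper.** Section 2 fixes the model. In Sections 3–5, the objective is Lipschitz, the oracle is exact, and all parameters are fixed as $n$ grows.

- For $Q\le1$, the complexity is independent of $n$ (Section 3).
- For $Q>1$, it is exponential in $n$ for small $\varepsilon$. As $\varepsilon\downarrow0$, the base lies between $Q^{1/p-1/2}$ and $Q$ (Section 4).
- As $\sigma\downarrow0$, this base is asymptotic to $\beta_*(\kappa/\sigma)^{1/p}$, with an explicit $\beta_*$ (Section 5).

Section 6 gives the exact additive threshold for general superlinear kernels, allowing a large Lipschitz constant. It is positive for every such kernel when $p<2$. Section 7 shows that, for small $\kappa$, the stationarity measure of [1] can be estimated at dimension-free cost to relative error of order $\kappa^{1/(2-p)}$, and no better. It also shows that solving (P) to inverse-polynomial accuracy is NP-hard for the phase retrieval loss of [1].

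**Related works.** Inexact methods built on high-order envelopes are developed in [6, 7]. Lower bounds for finding stationary points are known for weakly convex [8] and Hölder smooth [9] objectives. Kornowski and Shamir [10] prove hardness of near-stationarity and of smoothing for general Lipschitz functions. These results do not give the cost of (P), and we know of no earlier threshold for it.

The closest work concerns global optimization. Hiding a small well is a classical device [11], and approximately convex functions are studied in [12, 13]. Here the regularizer limits where a well can be hidden, and the task is to match that limit with an algorithm.

Our upper bounds borrow several tools. Replacing a Hölder term by a quadratic plus a constant follows [14], and the regularizer in Section 6 is a nonlinear relative of the $\alpha$BB underestimator [15]. Section 4 uses a grid walk [16] and the path method [17], with a hitting time in place of a mixing time as in [18].

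## 2 Preliminaries

We write $B(c,R)$ for a closed Euclidean ball and $s_+=\max\{s,0\}$. Throughout, $n\ge3$. Constants never depend on $n$, and *dimension-free* means bounded by such a constant.

### 2.1 Paraconvex functions

For $p\in(1,2]$, $\rho>0$ and $\eta\ge0$, let $\omega(t)=\frac\rho pt^p+\frac\eta2t^2$. As in [1], a function $f$ is *$(\rho,\eta,p)$-paraconvex* if

$$f(ty+(1-t)z)\le tf(y)+(1-t)f(z)+t(1-t)\,\omega(\|y-z\|)\tag{1}$$

for all $y,z$ and $t\in[0,1]$. Outside Lemma 2.1 and Section 6 we take $\eta=0$ and say *$(\rho,p)$-paraconvex*. A finite function satisfying (1) has subgradients everywhere, and

$$f(y)\ge f(z)+\langle v,y-z\rangle-\omega(\|y-z\|)\qquad\text{for all }v\in\partial f(z);\tag{2}$$

see [4] and [1, Section 2.1]. Our examples use the following well, which loses nothing in the constant.

**Lemma 2.1.** *The function $W_{u,\delta}(y)=-\omega\big((\delta-\|y-u\|)_+\big)$ satisfies (1). It is $\omega'(\delta)$-Lipschitz and vanishes outside $B(u,\delta)$.*

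*Proof.* We first show that, for real $a,b$ and $t\in(0,1)$,

$$ta_+^p+(1-t)b_+^p-(ta+(1-t)b)_+^p\le t(1-t)|a-b|^p.$$

By symmetry and homogeneity, take $a=b+1$. For $b\ge0$ the left side is nonincreasing in $b$, by concavity of $s^{p-1}$. So assume $b\le0$, and put $c=(b+t)_+$. Then $a_+\le t(c/t)+(1-t)$, and convexity gives

$$ta_+^p\le t^{2-p}c^p+t(1-t)\le c^p+t(1-t),$$

as required.

Using this inequality with the exponents $p$ and $2$ shows that $s\mapsto-\omega(s_+)$ satisfies (1). This function is nonincreasing, and $\delta-\|y-u\|$ is concave and 1-Lipschitz. Hence their composition satisfies (1). The other claims are immediate. ∎

Three standard facts will be used frequently. The first two are the inequalities of Young and Hölder. The third follows by telescoping $\|z_t-y\|^2$.

**Fact 2.2.** *In (i) and (ii), let $1<p<2$ and $\gamma_\mu=(\frac1p-\frac12)\mu^{1-m}$.*

*(i) For $c,\mu>0$ and $t\ge0$, one has $\frac cpt^p\le\frac\mu2t^2+c^m\gamma_\mu$, with equality if $\mu=ct^{p-2}$.*

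*(ii) For $c_1,c_2>0$ and $a,b\ge0$, one has $c_1a^p+c_2b^p\le(c_1^m+c_2^m)^{1/m}(a^2+b^2)^{p/2}$, with equality if $(a^2,b^2)$ is proportional to $(c_1^m,c_2^m)$.*

*(iii) Let $C=B(z_1,R)$ and $z_{t+1}=\operatorname{proj}_C\big(z_t-\frac{R}{G\sqrt T}v_t\big)$, where $\|v_t\|\le G$. For each $y\in C$, some $t\le T$ satisfies $\langle v_t,z_t-y\rangle\le GR/\sqrt T$.*

### 2.2 The proximal problem and its oracle complexity

We translate so that $x=0$. The following assumption is in force except in Section 6 and Proposition 7.2.

**Assumption 2.3.** The parameters satisfy $p\in(1,2)$ and $\kappa,\sigma\in(0,1)$. The function $f:\mathbb R^n\to\mathbb R$ is $(\rho,p)$-paraconvex and $L$-Lipschitz. A call at $z$ returns $f(z)$ and $\partial f(z)$.

Our algorithms use at most one subgradient per call. Our lower bounds hold for any oracle whose answer depends only on $f$ in arbitrarily small neighborhoods of $z$.

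Set

$$\lambda=1/r,\qquad\lambda'=(1-\sigma)\lambda,\qquad h(t)=\frac\lambda pt^p,\qquad\Phi=f+h(\|\cdot\|),\qquad M=\min\Phi .$$

Then $Q=\rho^m/(\lambda^m-\lambda'^m)$, and $z$ is a $(\sigma,\varepsilon)$-solution exactly when

$$f(z)+\frac{\lambda'}p\|z\|^p\le M+\varepsilon .\tag{3}$$

The left side is observable, so it suffices to *query* a solution. Minimizers $\hat y$ of $\Phi$ are called *proximal points*. Since $\Phi(\hat y)\le\Phi(0)$, they satisfy $\|\hat y\|\le R_0:=(pL/\lambda)^{1/(p-1)}$. If $L\|\hat y\|\le\varepsilon$, then $z=0$ is a solution. In particular, we may assume $\varepsilon\le LR_0$.

Let $N_n(\sigma,\varepsilon)\ge1$ be the least number of calls with which a randomized algorithm finds a solution, with probability at least $2/3$, for every admissible $f$. Define

$$\underline{\mathsf B}(\sigma)=\sup_{\varepsilon>0}\liminf_{n\to\infty}N_n(\sigma,\varepsilon)^{1/n},\qquad\overline{\mathsf B}(\sigma)=\sup_{\varepsilon>0}\limsup_{n\to\infty}N_n(\sigma,\varepsilon)^{1/n}.$$

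The rescaling $f\mapsto s^pf(\cdot/s)$ preserves $\rho$, $r$ and $\sigma$. It multiplies $L$ by $s^{p-1}$ and $\varepsilon$ by $s^p$. Hence hard instances need only have *some* dimension-free Lipschitz constant.

For $a\ge0$ and $\beta>0$, let $S(a,\beta)=\{ae_1+v:\ v\perp e_1,\ \|v\|=\beta\}$.

**Lemma 2.4.** *Suppose $f_u=f_0$ outside $B(u,\delta)$ for each $u\in S(a,\beta)$. Draw $u$ uniformly, and run an $N$-call algorithm on $f_0$ and $f_u$ with the same random seed. With probability at least $1-(N+1)(\delta/\beta)^{n-2}$, the runs coincide and the output, if it is a point, lies outside $B(u,\delta)$.*

*Proof.* Write $S=S(a,\beta)$. For any $y$, the set $S\cap B(y,\delta)$ lies in the boundary of $\operatorname{conv}S\cap B(y,\delta)$, taken in the hyperplane of $S$. This convex set lies in an $(n-1)$-dimensional ball of radius $\delta$. Surface area is monotone on convex sets, so $\mathbb P(u\in B(y,\delta))\le(\delta/\beta)^{n-2}$.

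Apply a union bound to the queries and output of the run on $f_0$, which are independent of $u$. If none lies in $B(u,\delta)$, the runs coincide. ∎

## 3 Dimension-free methods at and above the threshold

We replace the kernel of order $p$ by a family of quadratic kernels.

**Lemma 3.1.** *Let $F$ be $(\rho,p)$-paraconvex, with subgradients bounded by $G$ on $C=B(c,R)$. For $\mu,\varepsilon>0$, at most $\lceil(G+\mu R)^2R^2/\varepsilon^2\rceil$ calls yield $z\in C$ with*

$$F(z)+\tfrac\mu2\|z-c\|^2\le\min_{y\in C}\big\{F(y)+\tfrac\mu2\|y-c\|^2\big\}+\rho^m\gamma_\mu+\varepsilon .$$

*In particular, the choice $\mu=\rho R^{p-2}$ gives*

$$F(z)\le\min_CF+\omega(R)+\varepsilon.\tag{4}$$

*Proof.* Let $g=F+\frac\mu2\|\cdot-c\|^2$. By (2) and Fact 2.2(i), every $v\in\partial g(z)$ satisfies $g(z)-g(y)\le\langle v,z-y\rangle+\rho^m\gamma_\mu$. Apply Fact 2.2(iii) and return the best iterate. For the stated choice of $\mu$, one has $\frac\mu2R^2+\rho^m\gamma_\mu=\omega(R)$, which gives (4). ∎

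Let $\mathcal R$ consist of the radii defined by $h(R)=j\varepsilon/2$, for $j=1,\dots,\lceil2LR_0/\varepsilon\rceil$. Since $h(R_0)=LR_0$, the largest of them lies in $[R_0,2R_0]$. For $R\in\mathcal R$, put

$$\mu=\lambda R^{p-2},\qquad g_R=f+\tfrac\mu2\|\cdot\|^2,\qquad E_R=(\lambda^m-\lambda'^m)\gamma_\mu .$$

Thus $\rho^m\gamma_\mu=QE_R$ and $\mu R\le4L$.

**Lemma 3.2.** *Let $\hat y$ be a proximal point, and let $R$ be the least element of $\mathcal R$ with $R\ge\|\hat y\|$. If $g_R(z)\le g_R(\hat y)+E_R+\varepsilon/2$, then $z$ is a $(\sigma,\varepsilon)$-solution.*

*Proof.* Fact 2.2(i) and its equality case give

$$f(z)+\frac{\lambda'}p\|z\|^p\le g_R(z)+\lambda'^m\gamma_\mu\le f(\hat y)+\frac\mu2R^2+\lambda^m\gamma_\mu+\frac\varepsilon2=f(\hat y)+h(R)+\frac\varepsilon2 .$$

Since $h(R)\le h(\|\hat y\|)+\varepsilon/2$, this proves (3). ∎

**Theorem 3.3.** *Under Assumption 2.3, let $\sigma\ge\sigma_*$ and $0<\varepsilon\le LR_0$. A deterministic algorithm finds a $(\sigma,\varepsilon)$-solution with $O((LR_0/\varepsilon)^3)$ calls, where the implied constant is absolute.*

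*Proof.* For every $R\in\mathcal R$, apply Lemma 3.1 to $f$ on $B(0,R)$, with $\mu=\lambda R^{p-2}$ and tolerance $\varepsilon/2$. Each run costs $O((LR_0/\varepsilon)^2)$ calls. Since $Q\le1$, we have $\rho^m\gamma_\mu\le E_R$, so Lemma 3.2 applies to one of the runs. ∎

## 4 Exponential complexity below the threshold

When $Q>1$, the guarantee of Lemma 3.1 is too weak. However, (1) still limits the barrier on the segment from any point to a minimizer. The next lemma shows that a suitably weighted random walk crosses this barrier in about $Q^n$ steps.

**Lemma 4.1.** *Let $Q>1$, $E>0$ and $\nu=Q/(Q-1)$. Let $H$ be $G$-Lipschitz on $K=[-R,R]^n$. Suppose that some unknown $u\in K$ satisfies*

$$H(su+(1-s)y)\le(1-s)\big(H(y)+sQE\big)\qquad(y\in K,\ s\in[0,1]).\tag{5}$$

*Let $J$ be a positive integer with $\zeta:=2R\sqrt n/J\le E/(\nu nG)$. Then $O(n^3J^3Q^n)$ evaluations of $H$ find, with probability at least $2/3$, a point where $H\le E+G\zeta$.*

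*Proof.* Divide $K$ into $J^n$ congruent closed cubical cells, each of diameter $\zeta$ and volume $V$. Call a cell *good* if $H\le E+G\zeta$ at its center, and *bad* otherwise. On a bad cell, $H>E$. Every cell containing $u$ is good, because (5) gives $H(u)\le0$.

Define $w(y)=\max\{H(y),E\}^{-\nu n}$, and let $w_c$ be its value at the center of the cell $c$. The function $\log w$ is $\zeta^{-1}$-Lipschitz, so $w$ varies by a factor of at most $e$ on each cell.

Consider the walk that moves from $c$ to each cell $c'$ sharing a facet with it with probability $\frac1{4n}\min\{1,w_{c'}/w_c\}$, and otherwise stays. It is reversible with respect to $(w_c)$ and stays with probability at least $1/2$. Its Dirichlet form is

$$\mathcal E(\phi)=\frac1{4n}\sum_{\{c,c'\}\text{ adjacent}}\min\{w_c,w_{c'}\}(\phi_c-\phi_{c'})^2 .$$

**Claim 1.** *If $s<1$ and both $y$ and $\xi=su+(1-s)y$ lie in bad cells, then $(1-s)^{-n}w(y)\le Q^nw(\xi)$.*

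By (5), $H(\xi)/H(y)\le(1-s)(1+sQ)$. Hence

$$(1-s)^{-n}\frac{w(y)}{w(\xi)}\le\big[(1-s)^{\nu-1}(1+sQ)^\nu\big]^n .$$

The logarithm of the bracket is concave in $s$, and its derivative vanishes at $s=1-1/Q$. There the bracket equals $Q$. This proves Claim 1.

**Claim 2.** *If $\phi$ vanishes on good cells, then $\sum_cw_c\phi_c^2\le A\,\mathcal E(\phi)$, where $A=4e^2n^2J^2Q^n$.*

View $\phi$ as a piecewise constant function. For almost every $y$ in a bad cell, the segment $[y,u)$ avoids all faces of codimension two. Follow it until it first enters a good cell. It crosses at most $nJ$ facets, each belonging to a bad cell. Writing $\Delta_\tau\phi$ for the jump across the facet $\tau$, Cauchy–Schwarz gives

$$\phi(y)^2\le nJ\sum_{\tau\text{ crossed}}(\Delta_\tau\phi)^2.\tag{6}$$

Fix a facet $\tau$ between cells $c,c'$. Let $Y_\tau$ be the set of starting points whose paths cross it, and let $d$ be the distance from $u$ to its hyperplane. If $d=0$, then $Y_\tau$ is null. Otherwise, each $y\in Y_\tau$ has the form $u+t(\xi-u)$ with $\xi\in\tau$ and $1\le t\le2R/d$. This parametrization has Jacobian $t^{n-1}d$, and Claim 1 gives $t^{n-1}w(y)\le Q^nw(\xi)$. Therefore

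$$\int_{Y_\tau}w\le2R\,Q^n\int_\tau w\le e\,JVQ^n\min\{w_c,w_{c'}\}.$$

Integrate (6) against $w$, and use $\int w\phi^2\ge e^{-1}V\sum_cw_c\phi_c^2$. This proves Claim 2.

The transition matrix restricted to bad cells is self-adjoint and positive semidefinite on $\ell^2(w)$. By Claim 2, its norm is at most $1-1/A$. So the walk started at any cell $c_0$ avoids good cells for $T$ steps with probability at most

$$\Big(\sum_c\frac{w_c}{w_{c_0}}\Big)^{1/2}e^{-T/A}\le(J^ne^J)^{1/2}e^{-T/A}.$$

This is at most $1/3$ for some $T=O(nJA)$. ∎

We can now state the main result.

**Theorem 4.2.** *Under Assumption 2.3, if $\sigma<\sigma_*$, then*

$$1<Q^{\frac1p-\frac12}\le\underline{\mathsf B}(\sigma)\le\overline{\mathsf B}(\sigma)\le Q .$$

*More precisely:*

*(i) For every $b\in(1,Q^{1/p-1/2})$, there is $\varepsilon>0$ such that $N_n(\sigma,\varepsilon)\ge\frac23b^{n-2}-1$ for all $n\ge3$.*

*(ii) For every fixed $\varepsilon>0$, one has $N_n(\sigma,\varepsilon)=O(n^9Q^n)$, using function values only.*

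*Proof.* (i) Put $\rho'=\rho b^{-p}$. Since $pm(\frac1p-\frac12)=1$, we have $\rho'^m>\rho^m/Q=\lambda^m-\lambda'^m$. By the equality case of Fact 2.2(ii), there are $a,\beta>0$ with

$$a^2+\beta^2=1,\qquad\lambda'a^p+\rho'\beta^p>\lambda .$$

Let $\delta=\beta/b$. For $u\in S(a,\beta)$, define

$$f_0(y)=\lambda'a^{p-1}(a-y_1)_+,\qquad f_u=f_0+W_{u,\delta}.$$

By Lemma 2.1, these functions are $(\rho,p)$-paraconvex, with a dimension-free Lipschitz constant.

The tangent inequality for $\|\cdot\|^p$ at $ae_1$ gives $f_0(z)+\frac{\lambda'}p\|z\|^p\ge\frac{\lambda'}pa^p$ for all $z$. On the other hand, evaluating $\Phi$ at $u$ shows that $f_u$ has $M\le(\lambda-\rho'\beta^p)/p$. Hence, for $\varepsilon<(\lambda'a^p+\rho'\beta^p-\lambda)/p$, every solution for $f_u$ lies in $B(u,\delta)$. Lemma 2.4 and rescaling finish the proof.

(ii) Take $\hat y$ and $R$ as in Lemma 3.2, and let $\ell\in[g_R(\hat y),g_R(\hat y)+\varepsilon/4]$. Since $|g_R(\hat y)-f(0)|\le5LR$, a suitable pair $(R,\ell)$ belongs to a known list of dimension-free length. We try every pair.

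By (1) and Fact 2.2(i),

$$g_R(s\hat y+(1-s)y)\le sg_R(\hat y)+(1-s)g_R(y)+s(1-s)QE_R .$$

Thus $H=g_R-\ell$ satisfies (5) with $u=\hat y$ and $E=E_R$. On $[-R,R]^n$ it has Lipschitz constant $G=L+\mu R\sqrt n$. Some $J=O(n^2)$ meets the requirement of Lemma 4.1 and also gives $G\zeta\le\varepsilon/4$. The point found then satisfies the hypothesis of Lemma 3.2. ∎

**Remark 4.3.** The exponents $\log\underline{\mathsf B}$ and $\log\overline{\mathsf B}$ vanish linearly as $\sigma\uparrow\sigma_*$. For $p=3/2$ and the choice $r=1/(2\rho)$ used in [1], the threshold is $\sigma_*\approx0.016$. For fixed $\kappa$, it tends to zero as $p\uparrow2$, in agreement with the weakly convex case.

## 5 The high-accuracy regime

The function $\chi(s)=(1-s^2)^{p/2}+2^{p-2}\kappa s^p$ is strictly concave in $s^2$. It equals $1$ at zero, exceeds $1$ for small $s>0$, and is below $1$ at $s=1$. So $\chi(\beta_*)=1$ has a unique root $\beta_*\in(0,1)$.

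**Theorem 5.1.** *Under Assumption 2.3, with $p$ and $\kappa$ fixed, both $\underline{\mathsf B}(\sigma)$ and $\overline{\mathsf B}(\sigma)$ equal*

$$(1+o(1))\,\beta_*\,(\kappa/\sigma)^{1/p}\qquad\text{as }\sigma\downarrow0 .$$

*Proof of the lower bound.* We cancel the regularizer along a sphere and hide a well on it. Fix $\beta\in(0,\beta_*)$ and $\theta\in(0,1)$. Set

$$a=\sqrt{1-\beta^2},\qquad\alpha=\frac{h(1)-h(a)}{\beta^2},\qquad\delta=\Big(\frac{\sigma}{\theta^2\kappa}\Big)^{1/p},\qquad D=\operatorname{conv}S(a,\beta).$$

For $u\in S(a,\beta)$ and a large constant $\Lambda$, define

$$q_0(y)=-h(a)-\alpha\|y-ae_1\|^2,\qquad q_u=q_0+\theta W_{u,\delta},$$

$$f_u=\max\{q_u,\ \Lambda\operatorname{dist}(\cdot,D)-2h(1)\}.$$

Define $f_0$ in the same way from $q_0$. We first take $\sigma$ small, and then $\Lambda$ large.

**Claim 1.** *The function $f_u$ is $(\rho,p)$-paraconvex, with a dimension-free Lipschitz constant.*

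The ratio $\psi(d)=\alpha d^2/\omega(d)$ increases from zero, and $\chi(\beta)>1$ means that $\psi(2\beta)<1$. Choose $\xi>0$ such that $d_1=2\beta+2\xi$ has $\psi(d_1)<1$. Choose $d_0\in(0,d_1)$ with $\psi(d_0)\le1-\theta$. The convex set $D'=D+B(0,\xi)$ has diameter $d_1$.

By Lemma 2.1, for two points at distance $d$, the function $q_u$ satisfies (1) with $\omega(d)$ replaced by

$$\alpha d^2+\theta\min\{\omega(d),\,2\rho\delta^{p-1}d\}.$$

For $d\le d_0$, this is at most $\omega(d)$. For $d_0\le d\le d_1$, its ratio to $\omega(d)$ is at most $\psi(d_1)+2p(\delta/d_0)^{p-1}$, which is below $1$ for small $\sigma$. So $q_u$ satisfies (1) on $D'$. It is also $L_1$-Lipschitz there, with $L_1=\alpha d_1+\rho\delta^{p-1}$.

Choose $\Lambda$ such that $\Lambda s-2h(1)\ge L_1(s+d_1)$ for all $s\ge\xi$. Since $q_u\le0$, the first term of the maximum can be active only in the interior of $D'$. This gives the Lipschitz bound.

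Now let $w=ty+(1-t)z$. If the convex second term is active at $w$, then (1) holds. Otherwise $w\in D'$ and $f_u(w)=q_u(w)$, and (1) holds if $y,z\in D'$. If, say, $y\notin D'$, the choice of $\Lambda$ gives

$$f_u(y)-f_u(w)\ge L_1\|y-w\|.$$

Whether or not $z\in D'$, we have $f_u(z)-f_u(w)\ge-L_1\|z-w\|$. Since $t\|y-w\|=(1-t)\|z-w\|$, these two inequalities imply (1). This proves Claim 1.

**Claim 2.** *For some $\varepsilon>0$ independent of $n$, all solutions for $f_u$ lie in $B(u,\delta)$.*

Concavity of $s\mapsto h(\sqrt{a^2+s})$ gives $q_0+h(\|\cdot\|)\ge0$ on $D$, with equality on $S(a,\beta)$. Hence $q_0+(1-\sigma)h(\|\cdot\|)\ge-\sigma h(1)$ on $D$. Moreover, $f_0\ge0$ at distance at least $2h(1)/\Lambda$ from $D$. Since $q_0$ and $h(\|\cdot\|)$ are Lipschitz on $D'$, we obtain

$$f_0+(1-\sigma)h(\|\cdot\|)\ge-\sigma h(1)-O(1/\Lambda)\quad\text{on }\mathbb R^n .$$

For $\sigma\le\theta$, evaluating at $u$ shows that $f_u$ has $M\le-\theta\omega(\delta)=-\sigma h(1)/\theta$. Taking $\Lambda$ large proves Claim 2.

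Lemma 2.4 now gives $\underline{\mathsf B}(\sigma)\ge\beta/\delta$ for small $\sigma$. Let $\beta\uparrow\beta_*$ and $\theta\uparrow1$.

*Proof of the upper bound.* Fix $\theta\in(0,1/4)$ and $\varepsilon>0$. We may assume $\varepsilon/L\le\|\hat y\|\le R_0$. By trying a dimension-free number of scales and rescaling, we may further assume $1-\theta\le\|\hat y\|\le1$.

Cover this shell by at most $(3/\theta)^n$ balls of radius $\theta$ centered in it. Apply (4) to the paraconvex function $\Phi$ on each ball, obtaining a point $z_i$ that is optimal there up to $2\omega(\theta)$. Keep the balls with $\Phi(z_i)\le\min_j\Phi(z_j)+2\omega(\theta)$, and let $U$ be their union. Then $\hat y\in U$. Each retained point satisfies $\Phi(z_i)\le M+4\omega(\theta)$ and $|\|z_i\|-1|\le2\theta$.

Take two retained points at distance $2s$. Their midpoint has $\Phi\ge M$ and squared norm at most $(1+2\theta)^2-s^2$. Applying (1) to $f$ with $t=1/2$ therefore gives

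$$(1-2\theta)^p-4\kappa\theta^p\le\big((1+2\theta)^2-s^2\big)^{p/2}+2^{p-2}\kappa s^p .$$

Let $s_\theta$ be the largest $s\in[0,1+2\theta]$ satisfying this inequality. By compactness, $\limsup_{\theta\downarrow0}s_\theta\le\beta_*$. We have shown that $\operatorname{diam}U\le2s_\theta+4\theta$. We abandon any guessed scale for which this fails.

Put $\delta=(1-2\theta)(\sigma/\kappa)^{1/p}$, and take $\sigma$ so small that $\delta\le\theta/2$. By the isodiametric inequality, $U+B(0,\delta)$ has at most the volume of a ball of radius $s_\theta+3\theta$. A uniform point of this set thus lies within $(1-\theta)\delta$ of any given point of $U$ with probability at least $b^{-n}$, where

$$b=\frac{s_\theta+3\theta}{(1-\theta)\delta}.$$

The set $U$ has a $\theta\delta$-net of size $e^{O(n)}$. By independent sampling and a union bound over the net, $O(nb^n)$ balls of radius $\delta$ cover $U$.

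Apply (4) to $\Phi$ on each of these balls. A ball containing $\hat y$ yields $z$ with $\|z\|\ge1-2\theta$ and

$$\Phi(z)\le M+\omega(\delta)+\varepsilon\le M+\sigma h(\|z\|)+\varepsilon .$$

Hence $\overline{\mathsf B}(\sigma)\le\max\{3/\theta,b\}$. Let $\sigma\downarrow0$, and then $\theta\downarrow0$. ∎

## 6 General regularizing kernels

The model-based analysis in [1] uses $(\rho,\eta,p)$-paraconvex functions and a mixed kernel. In this section, $p\in(1,2]$ and $\eta\ge0$. The kernel $h$ is any continuous nondecreasing function with $h(0)=0$ and $h(t)/t\to\infty$. Define

$$\varepsilon_*(h)=\sup_{a,b\ge0}\Big\{h(a)+\omega(b)-h\big(\sqrt{a^2+b^2}\big)\Big\}\in[0,\infty].$$

**Theorem 6.1.** *Consider minimizing $f+h(\|\cdot\|)$ to additive error $\varepsilon>0$, where $f$ is $L$-Lipschitz and $(\rho,\eta,p)$-paraconvex.*

*(i) If $\varepsilon>\varepsilon_*(h)$, a dimension-free number of calls suffices, for every $L$.*

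*(ii) If $\varepsilon<\varepsilon_*(h)$, there is an $L$ independent of $n$ for which every randomized algorithm needs $2^{\Omega(n)}$ calls.*

*Proof.* (i) Let $\varepsilon'=(\varepsilon-\varepsilon_*(h))/3$. Superlinearity confines a minimizer $\hat y$ to a ball of dimension-free radius. By trying finitely many radii, we may assume $\|\hat y\|\le R$ and $h(R)\le h(\|\hat y\|)+\varepsilon'$.

The function $\psi(s)=\omega(\sqrt s)$ is increasing, concave and subadditive. Choose $\zeta>0$ with $\psi(\zeta)=\varepsilon'$, and put $V(z)=R^2-\|z\|^2$. Apply Fact 2.2(iii) on $B(0,R)$ with the bounded directions

$$v+2\psi'(V(z)+\zeta)\,z,\qquad v\in\partial f(z).$$

After a dimension-free number of steps, some iterate $z$ has a direction whose inner product with $z-\hat y$ is at most $\varepsilon'$. Let $d=\|z-\hat y\|$. Since $2\langle z,\hat y-z\rangle\le V(z)-d^2$, inequality (2) and concavity give

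$$f(z)-f(\hat y)\le\varepsilon'+\psi'(V(z)+\zeta)\big(V(z)-d^2\big)+\psi(d^2)\le\varepsilon'+\psi(V(z)+\zeta)\le2\varepsilon'+\psi(V(z)).$$

By definition, $h(\|z\|)+\psi(V(z))\le h(R)+\varepsilon_*(h)$. So $z$ has error at most $\varepsilon$.

(ii) By continuity, there are $a\ge0$ and $\beta>\delta>0$ with $h(a)+\omega(\delta)-h(\sqrt{a^2+\beta^2})>\varepsilon$. Let $f_0(y)=\Lambda(a-y_1)_+$, and let $f_u=f_0+W_{u,\delta}$ for $u\in S(a,\beta)$.

As $\Lambda\to\infty$, the minimum of $f_0+h(\|\cdot\|)$ tends to $h(a)$, uniformly in $n$. Meanwhile, $f_u(u)+h(\|u\|)=h(\sqrt{a^2+\beta^2})-\omega(\delta)$. For large $\Lambda$, all $\varepsilon$-minimizers therefore lie in $B(u,\delta)$. Apply Lemma 2.4. ∎

**Remark 6.2.** If $p<2$, then $\varepsilon_*(h)>0$ for every such kernel. Indeed, $h$ is differentiable at some $a>0$, and there $h(\sqrt{a^2+b^2})-h(a)=O(b^2)=o(\omega(b))$ as $b\downarrow0$.

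For the mixed kernel $h(t)=\bar\rho(t^p/p+t^2/2)$ of [1], with $p<2$ and $\bar\rho>\eta$, this difference decreases to $\bar\rho b^2/2$ as $a\to\infty$. Fact 2.2(i) then gives

$$\varepsilon_*(h)=\Big(\frac1p-\frac12\Big)\rho^m(\bar\rho-\eta)^{1-m}.$$

## 7 The stationarity measure and robust phase retrieval

We return to $h(t)=\lambda t^p/p$. By [1, Section 2.2], the measure $\mathcal S(f)=d(0,\partial M_f^r(0))$ equals $\lambda\|\hat y\|^{p-1}$ for some proximal point $\hat y$. Put $\vartheta=\kappa^{1/(2-p)}$.

**Proposition 7.1.** *Under Assumption 2.3, there are $c_p,C_p>0$, depending only on $p$, with the following properties.*

*(i) Suppose $C_p\vartheta\le1$. For each $\varepsilon>0$, a dimension-free number of calls yields $z$ with $\|z-\hat y\|\le C_p\vartheta\|\hat y\|+\varepsilon$ for every proximal point $\hat y$. Consequently,*

$$\big|\lambda\|z\|^{p-1}-\mathcal S(f)\big|\le C_p\vartheta\,\mathcal S(f)+\lambda\varepsilon^{p-1}.$$

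*(ii) Estimating $\mathcal S(f)$ to relative error $c_p\vartheta$, with probability $2/3$, requires at least $2^{n-2}/3-1$ calls. So does finding a point within $c_p\vartheta\|\hat y\|$ of some proximal point $\hat y$. On the hard instances, $\mathcal S(f)$ is bounded away from zero independently of $n$.*

*Proof.* (i) Compute a $(\sigma_*,\varepsilon')$-solution $z$ by Theorem 3.3. Let $d=\|z-\hat y\|$ and $R=\max\{\|z\|,\|\hat y\|\}$. If $\vartheta^2h(R)\le\varepsilon'$, then $d\le2R\le\varepsilon$, provided $\varepsilon'$ is small enough.

Otherwise, note that $h(\|\cdot\|)$ is $\lambda(p-1)R^{p-2}$-strongly convex on $B(0,R)$. Together with (2), optimality of $\hat y$, and $\sigma_*\le\kappa^m=\vartheta^2$, this gives

$$\tfrac{\lambda(p-1)}2R^{p-2}d^2-\omega(d)\le\Phi(z)-M\le2\vartheta^2h(R).$$

For $s=d/(\vartheta R)$, this reads $\frac{p(p-1)}2s^2\le s^p+2$. Hence $s\le C_p/2$ for a suitable $C_p$. Since $R\le\|\hat y\|+d$, we get $d\le C_p\vartheta\|\hat y\|$. The estimate for $\mathcal S(f)$ follows from concavity and subadditivity of $t^{p-1}$.

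(ii) Let $\delta=(\kappa/20)^{1/(2-p)}$ and $f_0(y)=\lambda(2-y_1)_+$. Let $f_u=f_0+W_{u,\delta}$ for $u\in S(1+2\delta,4\delta)$.

The only proximal point of $f_0$ is $e_1$. Since $\|y\|^p/p\le1/p+(\|y\|^2-1)/2$, its proximal objective at $u$ exceeds the minimum by at most

$$\tfrac\lambda2\|u-e_1\|^2=10\lambda\delta^2<\omega(\delta).$$

So all proximal points of $f_u$ lie in $B(u,\delta)$, and their norms lie in $[1+\delta,2]$. Thus $\mathcal S(f_0)=\lambda$, whereas $\mathcal S(f_u)\ge\lambda(1+(p-1)\delta/2)$.

Define $c_p$ by $c_p\vartheta=(p-1)\delta/8$. No estimate is valid for both $f_0$ and $f_u$, so a successful estimator gives different outputs with probability at least $1/3$. A valid point for $f_u$ must lie in $B(u,2\delta)$. Apply Lemma 2.4 with radius $2\delta$, and rescale. ∎

Hardness persists when the function is given explicitly. Consider the phase retrieval loss of [1], without its normalizing factor:

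$$f(y)=\sum_{i=1}^k\big||\langle a_i,y\rangle|^p-b_i\big|,\qquad\|a_i\|\le1 .$$

With $s=\langle a_i,y\rangle$, each term equals $\max\{|s|^p-b_i,\ b_i-s_+^p-(-s)_+^p\}$. By the proof of Lemma 2.1, $f$ is $(4k,p)$-paraconvex.

We use the following consequence of [19]. For fixed $p\in(1,2)$, there is a constant $c>1$ such that approximating $\max_{\|v\|_2=1}\|Av\|_p$ within a factor $c$ is NP-hard.

**Proposition 7.2.** *Fix rational $p\in(1,2)$ and $\kappa\in(0,1)$. There is a constant $q$ such that, for rational data and $r=\kappa/(4k)$, approximating $M_f^r(x)$ within $k^{-q}$ is NP-hard.*

*Proof.* Let $A\ne0$ have $k-1$ rows $a_i$, scaled so that the largest row norm lies in $[1/2,1]$. Then $Z=\max_{\|v\|=1}\|Av\|_p^p$ lies in $[1/4,k-1]$. Take $x=(1,0)$, $\lambda=4k/\kappa$, and

$$f(s,v)=|s|^p+\sum_{i<k}\big||\langle a_i,v\rangle|^p-1\big|\ \ge\ |s|^p+k-1-\|Av\|_p^p .$$

Equality holds for $\|v\|\le1$. Comparison with $x$ shows that any proximal point of the right side has $(\lambda/p-Z)\|v\|^p\le1$, and hence $\|v\|\le1$. The two envelopes therefore agree at $x$.

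Minimizing over $v$ by Fact 2.2(ii), and then over $s$, gives

$$M_f^r(x)=k-1+\Big(1+(p/\tilde\lambda)^{\frac1{p-1}}\Big)^{1-p},\qquad\tilde\lambda=\big(\lambda^m-(pZ)^m\big)^{1/m}\in[\lambda/2,\lambda].$$

On $[1/4,k-1]$, this expression decreases in $Z$ at a rate bounded below by an inverse polynomial in $k$. For large $q$, accuracy $k^{-q}$ thus determines $Z$ within any prescribed constant factor greater than one. ∎

## 8 Conclusion

For Lipschitz paraconvex functions with $1<p<2$ and $r\rho<1$, the generalized proximal subproblem has dimension-free complexity, at every fixed additive tolerance, exactly when the relative error is at least $\sigma_*$. A family of quadratic regularizations attains this limit. Any method that turns the envelope of [1] into a dimension-free subroutine must therefore tolerate that error.

Below the threshold, we have determined the exponent up to the factor $2p/(2-p)$, and the base asymptotically at high accuracy. The exact base for a fixed $\sigma\in(0,\sigma_*)$ remains open.
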